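# Why Relatedness Scores Are Stable at a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bast and Majumdar explained spectral retrieval through the relatedness scores that it assigns to pairs of terms. The hard step in their analysis is a stability bound. If two terms have identical rows in the matrix of the top $k$ left singular vectors, then a perturbation whose Frobenius norm is at most a fraction $f<1/4$ of the $k$th singular value gap changes their score by at most $8f$. We give a short proof of this bound that invokes no perturbation theorem: it chooses two vectors and subtracts two scalar equations. Whenever the gap is positive, the proof gives $2f$, for every term pair and every $f$, with the perturbation measured in the spectral norm. We also prove the accompanying statements on perfectly related and completely unrelated terms, for a suitable choice of singular vectors when singular values are tied. The improved bound also follows from Wedin's theorem; our contribution is the proof.

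**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]: Retrieval Models

**General Terms:** Theory

**Keywords:** Latent Semantic Indexing, Relatedness Scores, Singular Subspaces, Perturbation

## 1. INTRODUCTION

Latent semantic indexing (LSI) [6] compares queries and documents after projecting them onto the top $k$ left singular vectors of the term-document matrix. Analyses of LSI, for example [11] and [2], typically describe an ideal collection and then show that the projection changes little when noise is added.

Bast and Majumdar [3] carried out such an analysis for a single pair of terms. They read each entry of the projection matrix as a *relatedness score*, and they followed this score as $k$ grows. Their main theoretical result is spread over three lemmas. For perfectly related terms, the resulting curve never decreases, except for at most one drop by $1/2$ (their Lemma 1). For completely unrelated terms, it is zero (their Lemma 3). Both statements presuppose that ties between singular values are absent or suitably resolved. The remaining lemma, which carries the difficulty, connects these ideal cases to real collections:

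> *Suppose that rows $i$ and $j$ of the matrix of the top $k$ left singular vectors of $A$ are identical, and that $|E|_F\le f(\sigma_k-\sigma_{k+1})$ with $f<1/4$. Then the scores of $i,j$ at dimension $k$ in $A$ and in $A+E$ differ by at most $8f$* [3, Lemma 2].

The proof in [3] appeals to a rectangular version of Stewart's theorem on invariant subspaces [7]. One can use Wedin's theorem [14] instead, or the more recent formulas of Lyu and Wang [9]. In each case most of the work is in the proof of the result being used.

In this paper, we prove all three lemmas using only the spectral theorem and the Cauchy–Schwarz inequality. The idea is to look at *just one pair of vectors*: a vector in the old concept space and a vector orthogonal to the new one, chosen as close to each other as possible. For this pair, the perturbation problem becomes two scalar equations with a common term. Their difference is a difference of squares, and cancelling one factor leaves the gap.

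For a positive gap we obtain the bound $2f$, without the hypotheses on the rows and on $f$. Dropping the hypothesis on the rows is useful. It fails for unrelated terms, unless both rows vanish, and it fails for perfectly related terms from the drop onward.

Section 2 fixes notation, and Section 3 contains all the proofs. Section 4 compares our argument with the earlier ones and credits the ideas it shares with them.

## 2. VIEWING THE SCORES AS A PROJECTION

Let $A$ be a real $m\times n$ matrix, with a row for each term and a column for each document. Its left singular vectors $u_1,\dots,u_m$ are an orthonormal basis with $AA^Tu_l=\sigma_l^2u_l$ and $\sigma_1\ge\dots\ge\sigma_m\ge0$. We write $|x|$ for the Euclidean norm, $e_i$ for the $i$th standard basis vector, and $\|E\|$ for the spectral norm. Recall that $\|E^T\|=\|E\|\le|E|_F$.

**DEFINITION 1** [3]. *Let $U=(u_1,\dots,u_k)$ and $P=UU^T$. The* relatedness score *of terms $i$ and $j$ at dimension $k$ is the entry $P_{ij}$. Their* curve *is this entry as a function of $k$.*

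The matrix $P$ is the orthogonal projection onto the *concept space* $W=\operatorname{span}(u_1,\dots,u_k)$. For $k=m$ it is the identity, so we assume $1\le k<m$. We call $\delta=\sigma_k-\sigma_{k+1}$ the *gap*. If $\delta>0$, then $W$ is a sum of whole eigenspaces of $AA^T$, and $P$ does not depend on the choice of singular vectors.

Expanding a vector in the basis $u_1,\dots,u_m$ gives the two facts that we need:

**(A)** $AA^T$ maps $W$ into $W$ and $W^\perp$ into $W^\perp$.

**(B)** For a unit vector $x$, we have $|A^Tx|\ge\sigma_k$ if $x\in W$, and $|A^Tx|\le\sigma_{k+1}$ if $x\in W^\perp$.

Throughout, $A'=A+E$ is a perturbed matrix. The symbols $\sigma'_l,U',P',W',\delta'$ refer to $A'$, with any choice of its singular vectors.

## 3. THE CURVES FROM FIRST PRINCIPLES

### 3.1 Perfectly related terms

We begin with the ideal case, which is a direct calculation as in [3].

**DEFINITION 2** [3]. *Terms $m-1$ and $m$ are* perfectly related *if the columns of $A$ can be ordered so that*

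$$A=\begin{bmatrix}A_1&A_1&A_2&A_3\\ a_1&b_1&a_2&0\\ b_1&a_1&a_2&0\end{bmatrix},$$

*where $a_1,b_1,a_2$ are row vectors.*

**LEMMA 1.** *For such a matrix, $v=(e_m-e_{m-1})/\sqrt2$ is a left singular vector with singular value $|a_1-b_1|$. Every left singular vector orthogonal to $v$ has equal last two entries. This includes all those with a different singular value.*

PROOF. With $d=a_1-b_1$, we have $v^TA=(-d,\,d,\,0,\,0)/\sqrt2$. Hence

$$AA^Tv=(0,\dots,0,\;b_1d^T-a_1d^T,\;a_1d^T-b_1d^T)^T/\sqrt2=|d|^2v.$$

A vector is orthogonal to $v$ exactly when its last two entries agree, and eigenvectors of $AA^T$ for different eigenvalues are orthogonal. □

We may therefore take $v$ as one of the $u_l$. It adds $-1/2$ to the curve of the two terms, and every other $u_l$ adds a square. If the nonzero singular values are distinct, as assumed in [3, footnote 2], this describes the curve up to the rank of $A$ for every choice of singular vectors. Some such assumption is needed: the $2\times2$ identity matrix satisfies Definition 2 and has $e_1$ as a singular vector.

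### 3.2 Perturbing the matrix

We measure how far the concept space has moved by

$$s=\max\{\,y^Tz:\ y\in W,\ z\in W'^\perp,\ |y|=|z|=1\,\}.$$

The maximum is attained, by compactness. Since $z$ may be replaced by $-z$, we have $|y^Tz|\le s|y||z|$ for all $y\in W$ and $z\in W'^\perp$. The following lemma is the core of our argument.

**LEMMA 2.** $\;s\,(\sigma_k-\sigma'_{k+1})\le\|E\|$.

PROOF. Let $y,z$ attain the maximum. The largest inner product of $z$ with a unit vector of $W$ is $|Pz|$, so $|Pz|=s=y^TPz$. This is equality in Cauchy–Schwarz. Together with the same argument for $y$ and $W'^\perp$, it gives

$$Pz=sy,\qquad (I-P')y=sz.$$

Put $p=A^Ty$ and $q=A'^Tz$. By (A), $Ap\in W$, so its inner product with $z$ is unchanged when $z$ is replaced by $Pz=sy$. Likewise $A'q\in W'^\perp$, so in its inner product with $y$ we may replace $y$ by $sz$. Thus

$$
\begin{aligned}
s|p|^2&=(Ap)^Tz=p^Tq-p^TE^Tz,\\
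s|q|^2&=(A'q)^Ty=p^Tq+q^TE^Ty.
\end{aligned}
$$

Subtracting, we get

$$s\,(|p|^2-|q|^2)=-p^TE^Tz-q^TE^Ty\le\|E\|\,(|p|+|q|).\tag{1}$$

Hence $s(|p|-|q|)\le\|E\|$, which also holds if $p=q=0$. By (B), $|p|\ge\sigma_k$ and $|q|\le\sigma'_{k+1}$. □

Lemma 2 involves one singular value of each matrix. To pass to the gaps, we add it to its mirror image.

**THEOREM 1.** *For any real $m\times n$ matrices $A$ and $A'=A+E$, any $1\le k<m$, and any terms $i,j$,*

$$(\delta+\delta')\,|P_{ij}-P'_{ij}|\le2\|E\|.$$

*In particular, if $\delta>0$ and $\|E\|\le f\delta$, then $|P_{ij}-P'_{ij}|\le2f$.*

*Remark.* Since $\|E\|\le|E|_F$, this contains [3, Lemma 2]. When the gap is zero, the hypothesis of that lemma forces $E=0$, so nothing is perturbed.

PROOF. We first check that $s$ is unchanged when $A$ and $A'$ are exchanged. With $M=U'^TU$,

$$s^2=\max_{|x|=1}|(I-P')Ux|^2=1-\min_{|x|=1}|Mx|^2.$$

The exchange replaces $M$ by $M^T$. The minimum stays the same, because for a square matrix $M^TM$ and $MM^T$ have the same eigenvalues. Lemma 2 therefore also gives $s(\sigma'_k-\sigma_{k+1})\le\|E\|$. Adding the two inequalities yields

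$$s\,(\delta+\delta')\le2\|E\|.$$

It remains to bound the change of a score by $s$. From $P-P'=P(I-P')-(I-P)P'$ we get

$$P_{ij}-P'_{ij}=(Pe_i)^T(I-P')e_j-\big((I-P)e_i\big)^TP'e_j.$$

The first product pairs $W$ with $W'^\perp$, and the second pairs $W^\perp$ with $W'$. Hence

$$|P_{ij}-P'_{ij}|\le s\big(|Pe_i|\,|(I-P')e_j|+|(I-P)e_i|\,|P'e_j|\big)\le s.$$

The last step is Cauchy–Schwarz for two unit vectors in the plane. The final claim of the theorem follows from $\delta'\ge0$. □

Theorem 1 applies on both sides of the drop found in Section 3.1. If its hypotheses $\delta>0$ and $\|E\|\le f\delta$ hold at the dimensions just before and just after the drop, with $f<1/8$, then the perturbed curve still drops there, by at least $1/2-4f$.

The constant in the first inequality of Theorem 1 cannot be lowered. Take $k=1$, $0<t,t'<1$, and

$$A=\begin{bmatrix}1&t\\t&1\end{bmatrix},\qquad A'=\begin{bmatrix}1&-t'\\-t'&1\end{bmatrix}.$$

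Then $\delta=2t$, $\delta'=2t'$ and $\|E\|=t+t'$. The score moves from $1/2$ to $-1/2$, so equality holds.

### 3.3 Completely unrelated terms

Two terms *co-occur* if some column of $A$ is nonzero in both of their rows.

**DEFINITION 3** [3]. *Two distinct terms are* completely unrelated *if no chain of co-occurrences joins them.*

The first part of the next lemma is obtained in [3] from a theorem of Kontostathis and Pottenger [8]. We prove it directly.

**LEMMA 3.** *Let $i$ and $j$ be completely unrelated. Then the singular vectors can be chosen so that their whole curve is zero. At every dimension with $\delta>0$, we have $P_{ij}=0$ for every choice, and $|P'_{ij}|\le2f$ whenever $\|E\|\le f\delta$.*

PROOF. Split the terms into those that can be reached from $i$, including $i$, and the rest. No document has terms on both sides, so $AA^T$ is block diagonal, with $i$ and $j$ in different blocks. Choose an orthonormal eigenbasis in each block and sort the union by eigenvalue. Each of these vectors vanishes at $i$ or at $j$, so the curve is zero. If $\delta>0$, then $P$ does not depend on the choice, and Theorem 1 gives the bound on $P'_{ij}$. □

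## 4. THE OTHER ROUTES TO STABILITY

The inequalities of Section 3.2 belong to classical perturbation theory. Lemma 2 is a spectral-norm form of Wedin's theorem [14], and Theorem 1 follows from that form and standard facts on angles between subspaces [12, Theorem I.5.5], which we have reproved. We claim only the proof of Lemma 2, which we have not seen in this form, and the self-contained treatment of [3] that it allows. Simplicity is partly a matter of judgment, so we list the steps that the other routes need and ours omits.

### 4.1 Aligning the bases

The proof in [3] needs a decomposition $U'=UR+H$, with $R$ orthogonal and $|H|_F\le4f$. For this it refers to an adaptation of Stewart's theorem, which it does not carry out. It then expands the perturbed score and estimates the error terms. We need neither that theorem nor an alignment of bases.

### 4.2 Coupling terms and documents

The usual proof of Wedin's theorem, in the concise form of [4, Section 2.4.3], bounds the movement of the left singular subspace in terms of the movement of the right one, and conversely. It then solves the coupled inequalities. Weyl's inequality is used to control the perturbed singular values.

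Alternatively, one can embed $A$ in a symmetric matrix and apply the theorem of Davis and Kahan [5], or its variational form due to Vu and Lei [13]. The symmetric theorem must then be proved, and the right singular vectors return through the embedding.

Our proof has no right singular vectors, no coupled system and no embedding. It never compares $\sigma_l$ with $\sigma'_l$, so it needs no Weyl inequality.

### 4.3 Working with $AA^T$

Applying the symmetric theory directly to $AA^T$, as Yu, Wang and Samworth do [15], gives a bound with the factor $(2\sigma_1+\|E\|)/(\sigma_k^2-\sigma_{k+1}^2)$. This can be arbitrarily larger than $1/\delta$, so it does not yield [3, Lemma 2].

The work closest to ours is that of Lyu and Wang [9, Section 3], which avoids this loss. They express the overlap between $W$ and $W'^\perp$ as an entrywise product of two matrices, one of which contains reciprocals of differences of squared singular values. A separate lemma bounds the norms of such products. The inequality of Lemma 2 then follows, under a separation assumption on the singular values.

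Their formula and our equation (1) both express the identity

$$A'A'^T-AA^T=AE^T+EA'^T.$$

We evaluate it on a single pair $y,z$. The entrywise products and their norm estimates are then replaced by the factorization $|p|^2-|q|^2=(|p|-|q|)(|p|+|q|)$.

Our $y$ and $z$ are a pair of classical principal vectors. Testing an operator equation on an extremal vector is also a known device. Albeverio and Motovilov [1] and Motovilov [10] apply it to the Riccati equation, to prove tangent bounds for self-adjoint operators.

## 5. CONCLUSIONS AND OUTLOOK

We have proved the three lemmas behind the curves of relatedness scores without using any perturbation theorem. At every dimension with a positive gap, a perturbation of at most $f$ times that gap moves each score by at most $2f$.

Our results do not address the experiments in [3], and they say little where the gap is smaller than the perturbation. Since gaps in large collections can be very small, it would be interesting to find an equally short argument that controls the overall shape of a curve without a gap at every dimension.
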